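\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\medskip}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathrm{T}}

\begin{document}

\title{Optimal Control of Unimolecular Stochastic Reaction Networks by Completion of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Briat and Khammash used Dynamic Programming to express the finite-horizon linear quadratic control law of a unimolecular stochastic reaction network through a nonstandard Riccati differential equation. A short and self-contained proof of their theorem is given here. One completion of squares shows that the cost of any admissible input is a constant plus its weighted mean-square deviation from their feedback law. The law is therefore optimal whenever it is itself admissible. This proviso, which excludes negative propensities, is implicit in the original statement and is shown to be necessary. For bounded data, the Riccati equation is then solved on the whole horizon by means of a classical Hamiltonian matrix. The same square completion gives the continuous-time $H_\infty$ saddle point, provided that the corresponding Riccati equation has a solution and that the feedback laws are admissible.
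\end{abstract}

\section{Introduction}

Reaction networks describe populations, of molecules for instance, that change through a finite list of events. At low copy numbers the timing of those events matters, and the usual model is a Markov jump process on the nonnegative integer lattice \cite{AndersonKurtz}. An input acts on such a process through the jump rates. It thus changes the noise together with the drift, so that the Linear Quadratic Gaussian theory does not apply as it stands.

The control of jump rates is a classical subject \cite[Chapter VII]{Bremaud}. Verification theorems for general controlled jump processes on an infinite horizon, together with a quadratic example, can be found in \cite{HJM}. For reaction networks, an entropic control cost is used in \cite{Horiguchi} to linearize the Hamilton-Jacobi-Bellman (HJB) equation. Quadratic costs were treated by Briat and Khammash \cite{BK}; see also \cite{BKconf}. Their main result, \cite[Theorem 6]{BK}, concerns unimolecular networks. It states that the optimal control is an affine state feedback, obtained from a Riccati differential equation with additional terms for each reaction.

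The only proof of that theorem known to us is the original one. It starts from a general HJB theorem, stated without proof \cite[Theorem 2]{BK}, and from the existence of a minimizer. A first-order condition is then solved, the solution is substituted back, and the terms are regrouped reaction by reaction \cite[(31)--(38)]{BK}.

The aim of this paper is to dispense with those steps. We stack the increments of a quadratic function along the reactions as $G\bar x$, for a single matrix $G$. In terms of $G$, the control law and the Riccati equation are two of the three terms of a perfect square, and the control cost is the third. The theorem follows by integrating this square along trajectories. No Dynamic Programming principle or verification theorem is used, and the integration needs only the definition of a jump intensity and Gr\"onwall's inequality.

One point of the statement needs care. The feedback law may make a propensity negative, in which case it defines no process. The related difficulty of keeping the input nonnegative is acknowledged in the conclusion of \cite{BK}, but it is absent from the theorem, which is false if read unconditionally. We prove optimality in every class of admissible inputs that contains the feedback law, history-dependent competitors included. We also show that no other admissible input attains the announced cost. For bounded measurable data, this covers every case in which the conclusion of \cite[Theorem 6]{BK} is true.

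We next prove that the Riccati equation has no finite escape time. The argument sketched in \cite{BK} relies on the solution being positive semidefinite, which can fail. The equation is, however, triangular, and its only nonlinear block is a classical Riccati equation. This also provides the link with a Hamiltonian matrix that was sought in \cite{BK}. We finally apply the same square completion to the continuous-time $H_\infty$ problem, where solvability of the Riccati equation and admissibility are assumed.

None of the tools is new. Completion of squares is standard in linear quadratic control \cite{Brockett,YongZhou} and games \cite{BasarBernhard}. So are the Hamiltonian representation of Riccati solutions \cite{Kalman,AbouKandil} and the splitting of a value function into quadratic, linear and constant parts \cite{YongZhou}. Moment bounds of the kind used below appear in \cite{Engblom,Rathinam}. The quadratic candidate, the expression of its increments and the augmented state $\bar x$ are taken from \cite{BK}. Our contribution is to recognize the square and the triangular structure in their equation.

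\medskip
\noindent\textbf{Notations.} We write $\mathbb{S}^n$ for the real symmetric matrices of size $n$, $\Sym[A]:=A+A^{\T}$, $|v|_R^2:=v^{\T}Rv$, and $\col$ for vertical stacking. For $x\in\mathbb{R}^d$ we set $\bar x:=\col(x,1)$. The last basis vector of $\mathbb{R}^{d+1}$ is $e$, so that $e^{\T}\bar x=1$. Time arguments are often omitted.

\medskip
\noindent\textbf{Outline.} Section \ref{sec:prelim} introduces the model and its moment equation. Section \ref{sec:LQ} proves the main theorem, and then discusses the Riccati equation and admissibility. Section \ref{sec:Hinf} treats the $H_\infty$ problem.

\section{Preliminaries}\label{sec:prelim}

The horizon $T>0$ and the initial state $x_0\in\mathbb{Z}^d_{\ge0}$ are fixed. All time-dependent data, and the inverses of all positive definite weights, are assumed measurable and bounded on $[0,T]$. This holds in particular for continuous data. Solutions of differential equations are absolutely continuous, and identities involving time derivatives hold for almost every $t$.

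\subsection{Unimolecular stochastic reaction networks}

Consider $d$ species and $K$ reactions. Reaction $k$ moves the state from $x$ to $x+\zeta_k$, where $\zeta_k\in\mathbb{Z}^d$. Let $S$ and $\bar S$ be the matrices with columns $\zeta_k$ and $\bar\zeta_k:=\col(\zeta_k,0)$, respectively. The vector of propensities is
\begin{equation}\label{eq:prop}
  \lambda(t,x,u)=W(t)\bar x+W_u(t)u,
\end{equation}
where $u\in\mathbb{R}^m$ is the input. The $k$-th rows of $W$ and $W_u$ are denoted by $\bar w_k^{\T}$ and $\bar b_k^{\T}$.

\begin{define}\label{def:adm}
An \emph{admissible input} is a predictable $\mathbb{R}^m$-valued process $u$ with $\E\int_0^T|u|^2\dd t<\infty$, defined on a filtered probability space that carries counting processes $N=\col(N_1,\ldots,N_K)$ without common jumps such that $X:=x_0+SN$ stays in $\mathbb{Z}^d_{\ge0}$ and $N_k$ has intensity $\lambda_k(t):=\lambda_k(t,X(t^-),u(t))\ge0$. A feedback law $\kappa$ is \emph{admissible} if some admissible input satisfies $u(t)=\kappa(t,X(t^-))$ for almost all $(t,\omega)$. That input is then also denoted by $\kappa$.
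\end{define}

By the definition of an intensity \cite[Chapter II]{Bremaud}, we have
\begin{equation}\label{eq:intensity}
  \E\int_0^TH(t)\,\dd N_k(t)=\E\int_0^TH(t)\lambda_k(t)\,\dd t
\end{equation}
for all predictable $H\ge0$. Taking positive and negative parts extends this to all predictable $H$ with $\E\int_0^T|H|\lambda_k\dd t<\infty$. In \cite{BK}, the inputs are nonnegative state feedbacks and the entries of $W$ and $W_u$ are nonnegative. These restrictions are allowed here but are not needed.

\subsection{Moment equation}

Let $P:[0,T]\to\mathbb{S}^{d+1}$ be absolutely continuous and let $V(t,x):=\bar x^{\T}P(t)\bar x$. The increment
\[
\Delta_kV(t,x):=V(t,x+\zeta_k)-V(t,x)=2\bar\zeta_k^{\T}P\bar x+\bar\zeta_k^{\T}P\bar\zeta_k
\]
is the $k$-th entry of $G\bar x$, where
\begin{equation}\label{eq:G}
  G:=2\bar S^{\T}P+ce^{\T},\qquad c:=\col(\bar\zeta_1^{\T}P\bar\zeta_1,\ldots,\bar\zeta_K^{\T}P\bar\zeta_K).
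\end{equation}
The following lemma is the usual second-order moment equation, or Dynkin's formula for $V$. We include a proof so that no integrability condition is left unchecked.

\begin{lemma}\label{lem:moment}
For every admissible input, $\E\sup_{t\le T}|X(t)|^2<\infty$ and
\begin{equation}\label{eq:moment}
  \E V(T,X(T))=V(0,x_0)+\E\int_0^T\left(\bar X^{\T}\dot P\bar X+\lambda^{\T}G\bar X\right)\dd t.
\end{equation}
\end{lemma}
\begin{proof}
Let $n:=1+\sum_kN_k$, and let $\tau_j$ be the time at which $n$ reaches $j$. With $C$ denoting constants independent of $j$, we have $|\bar X|\le Cn$ and $\sum_k\lambda_k\le C(n+|u|)$. Since $n^2$ jumps by $2n(s^-)+1$, \eqref{eq:intensity} shows that $\varphi_j(t):=\E[n(t\wedge\tau_j)^2]\le j^2$ satisfies
\[
  \varphi_j(t)=1+\E\int_0^{t\wedge\tau_j}(2n+1)\sum_k\lambda_k\,\dd s\le1+C\,\E\int_0^T|u|^2\dd s+C\int_0^t\varphi_j(s)\,\dd s.
\]
Gr\"onwall's inequality bounds $\varphi_j(T)$ uniformly in $j$. Hence $\E[n(T)^2]<\infty$, which gives the first claim. Adding the changes of $V$ between jumps and at jumps gives, on every path,
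\[
  V(T,X(T))=V(0,x_0)+\int_0^T\bar X^{\T}\dot P\bar X\,\dd t+\int_0^T\big(G(t)\bar X(t^-)\big)^{\T}\dd N(t).
\]
As $|G\bar X||\lambda|\le C(n(T)^2+|u|^2)$, we may take expectations using \eqref{eq:intensity}.
\end{proof}

\section{Continuous-Time Optimal Control}\label{sec:LQ}

\subsection{The optimal control law}

Let $Q(t)\succeq0$, $Q_T\succeq0$ and $R(t)\succ0$ be symmetric, and consider the cost
\begin{equation}\label{eq:cost}
  J_T(u):=\E\left[\int_0^T\left(\bar X^{\T}Q\bar X+|u|_R^2\right)\dd t+\bar X(T)^{\T}Q_T\bar X(T)\right].
\end{equation}
The integrability condition in Definition \ref{def:adm} only discards inputs of infinite cost. As in \cite{BK}, let $\bar A_k:=\bar\zeta_k\bar w_k^{\T}$, $\bar B_k:=\bar\zeta_k\bar b_k^{\T}$, $\bar A:=\sum_k\bar A_k=\bar SW$ and $\bar B:=\sum_k\bar B_k=\bar SW_u$. The next result contains \cite[Theorem 6]{BK}, with the admissibility of the control law made explicit.

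\begin{theorem}\label{th:main}
Consider the network with propensities \eqref{eq:prop}. Let $P:[0,T]\to\mathbb{S}^{d+1}$, $P(T)=Q_T$, be the solution (see Theorem \ref{th:riccati}) of
\begin{equation}\label{eq:riccati}
  \dot P+\bar A^{\T}P+P\bar A+Q-\frac14\Omega_u^{\T}R^{-1}\Omega_u+\frac12\sum_{k=1}^K\Sym\big[\bar A_k^{\T}P\bar\zeta_ke^{\T}\big]=0,
\end{equation}
where $\Omega_u:=2\bar B^{\T}P+\sum_k\bar B_k^{\T}P\bar\zeta_ke^{\T}$, and define
\begin{equation}\label{eq:ustar}
  u^*(t,x):=-\frac12R(t)^{-1}\Omega_u(t)\bar x,\qquad V(t,x):=\bar x^{\T}P(t)\bar x.
\end{equation}
Then every admissible input satisfies
\begin{equation}\label{eq:gap}
  J_T(u)=V(0,x_0)+\E\int_0^T|u(t)-u^*(t,X(t))|_{R(t)}^2\,\dd t.
\end{equation}
Consequently, $u^*$ minimizes $J_T$ over every class of admissible inputs that contains it. In that case $J_T^*=J_T(u^*)=V(0,x_0)$, and every minimizer obeys the law $u^*$ almost everywhere.
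\end{theorem}
\begin{proof}
By \eqref{eq:G}, we have $W_u^{\T}G=\Omega_u$ and $W^{\T}G=2\bar A^{\T}P+\sum_k\bar A_k^{\T}P\bar\zeta_ke^{\T}$. So \eqref{eq:ustar} and \eqref{eq:riccati} say that
\[
  W_u^{\T}G\bar x=-2Ru^*\qquad\text{and}\qquad\bar x^{\T}(\dot P+Q+W^{\T}G)\bar x=|u^*|_R^2.
\]
Since $\lambda=W\bar x+W_uu$, it follows that, for all $x$ and $u$,
\begin{equation}\label{eq:square}
  \bar x^{\T}\dot P\bar x+\lambda^{\T}G\bar x+\bar x^{\T}Q\bar x+|u|_R^2=|u^*|_R^2-2u^{\T}Ru^*+|u|_R^2=|u-u^*|_R^2.
\end{equation}
Integrate along $(X,u)$ and take expectations. By \eqref{eq:moment} and $P(T)=Q_T$, this gives \eqref{eq:gap}. The remaining claims follow from $R\succ0$.
\end{proof}

Since $\lambda^{\T}G\bar x=\sum_k\lambda_k\Delta_kV$, identity \eqref{eq:square} also shows that $V$ solves the HJB equation
\[
  V_t+\min_{u\in\mathbb{R}^m}\left\{\sum_{k=1}^K\lambda_k(t,x,u)\Delta_kV+\bar x^{\T}Q\bar x+|u|_R^2\right\}=0
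\]
with unique minimizer $u^*$, whether or not $u^*$ is admissible. This is the fact verified by the computation in \cite{BK}.

\subsection{Solution of the Riccati equation}

Write $W=\begin{bmatrix}W_x&W_0\end{bmatrix}$, where $W_0$ is the last column, and let $A:=SW_x$, $B:=SW_u$ and $M:=BR^{-1}B^{\T}$. Partition
\[
  P=\begin{bmatrix}\Pi&p\\p^{\T}&r\end{bmatrix},\qquad Q=\begin{bmatrix}Q_1&q\\q^{\T}&q_0\end{bmatrix},\qquad \Pi,Q_1\in\mathbb{S}^d,
\]
and let $Q_{T,1}$ be the leading $d\times d$ block of $Q_T$.

\begin{theorem}\label{th:riccati}
Equation \eqref{eq:riccati} with $P(T)=Q_T$ has a unique symmetric solution on $[0,T]$. Its leading block is $\Pi=YZ^{-1}\succeq0$, where
\begin{equation}\label{eq:ham}
  \begin{bmatrix}\dot Z\\\dot Y\end{bmatrix}=\begin{bmatrix}A&-M\\-Q_1&-A^{\T}\end{bmatrix}\begin{bmatrix}Z\\Y\end{bmatrix},\qquad Z(T)=I,\quad Y(T)=Q_{T,1}.
\end{equation}
Given $\Pi$, the block $p$ solves a linear differential equation and $r$ is obtained by integration.
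\end{theorem}
\begin{proof}
Equation \eqref{eq:riccati} reads $\dot P+Q+\frac12\Sym[W^{\T}G]=L^{\T}RL$ with $L:=-\frac12R^{-1}W_u^{\T}G$. Here $G=\begin{bmatrix}2S^{\T}\Pi&g\end{bmatrix}$ and $L=\begin{bmatrix}-R^{-1}B^{\T}\Pi&\ell\end{bmatrix}$, where $g:=2S^{\T}p+c$ and $\ell:=-\frac12R^{-1}W_u^{\T}g$. Its blocks are therefore
\begin{align}
  \dot\Pi+Q_1+A^{\T}\Pi+\Pi A&=\Pi M\Pi,\label{eq:Pi}\\
  \dot p+q+\tfrac12W_x^{\T}g+\Pi SW_0&=-\Pi B\ell,\label{eq:p}\\
  \dot r+q_0+W_0^{\T}g&=|\ell|_R^2.\label{eq:r}
\end{align}
The entries $c_k=\zeta_k^{\T}\Pi\zeta_k$ involve $\Pi$ only. Once $\Pi$ is known, \eqref{eq:p} is thus an inhomogeneous linear equation for $p$, after which \eqref{eq:r} gives $r$.

It remains to solve \eqref{eq:Pi}, for which we recall the classical argument. For $v\in\mathbb{R}^d$, let $\xi:=Zv$ and $\eta:=Yv$. Differentiating $\xi^{\T}\eta$ gives
\begin{equation}\label{eq:pairing}
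  \xi(s)^{\T}\eta(s)=v^{\T}Q_{T,1}v+\int_s^T\left(\xi^{\T}Q_1\xi+\eta^{\T}M\eta\right)\dd t,
\end{equation}
where all terms on the right are nonnegative. If $\xi(s)=0$, then $M\eta=0$ and $\dot\xi=A\xi$ almost everywhere on $[s,T]$, so that $v=\xi(T)=0$. Hence $Z$ is invertible on $[0,T]$, and differentiating $YZ^{-1}$ shows that it solves \eqref{eq:Pi}. That equation is locally Lipschitz and invariant under transposition, so its solution is unique and symmetric. It is positive semidefinite by \eqref{eq:pairing}.
\end{proof}

The gain $-R^{-1}B^{\T}\Pi$ acting on $x$ is thus the one of the deterministic regulator for $(A,B)$. The reaction noise enters the control law only through the offset $\ell$.

\subsection{Admissibility of the control law}

By \eqref{eq:gap}, an admissible input has cost $V(0,x_0)$ if and only if it obeys the law $u^*$. The requirement that the class of inputs contain $u^*$ is therefore necessary for the conclusion of Theorem \ref{th:main}. Without it, $V(0,x_0)$ remains a lower bound on the cost.

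Admissibility can be checked on the closed-loop propensities $(W+W_uL)\bar x$. Suppose that they are nonnegative on $[0,T]\times\mathbb{Z}^d_{\ge0}$ and that the $k$-th one vanishes whenever $x+\zeta_k\notin\mathbb{Z}^d_{\ge0}$. They then define a Markov chain on $\mathbb{Z}^d_{\ge0}$ up to its explosion time. The bound on $\varphi_j$ in Lemma \ref{lem:moment} involves only the stopped process, and it applies with $W+W_uL$ in place of $W$ and with zero input. It excludes explosion and gives $\E\sup_t|X(t)|^2<\infty$, so $u^*$ is admissible.

Both situations occur for the birth-death network with $\zeta_1=1$, $\lambda_1=x+u$, $\zeta_2=-1$ and $\lambda_2=x$. Take the running cost $(x-\mu)^2+u^2$ and the terminal cost $(x-\mu+\frac12)^2$. These data meet all the hypotheses of \cite[Theorem 6]{BK}. Equations \eqref{eq:Pi}--\eqref{eq:r} give $\Pi=1$, $p=\frac12-\mu$ and $\dot r=1-2\mu$, that is,
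\[
  V(t,x)=\left(x-\mu+\tfrac12\right)^2+(2\mu-1)(T-t),\qquad u^*(t,x)=\mu-1-x.
\]
If $\mu\ge1$, the closed-loop propensities $\mu-1$ and $x$ pass the above test, and $u^*$ is optimal among all admissible inputs. If $\mu=0$, $x_0=0$ and $T>\frac14$, then $V(0,x_0)=\frac14-T$ is negative, whereas $J_T\ge0$. So $P$ need not be positive semidefinite, and the equality $J_T^*=V(0,x_0)$ does not hold unconditionally.

\begin{remark}
There is a reason to ask only for nonnegative propensities in Definition \ref{def:adm}. Suppose that $B$ has nonnegative entries, as when the inputs drive production reactions, and that $u^*(t,\cdot)\ge0$ on all of $\mathbb{Z}^d_{\ge0}$. Then $-R^{-1}B^{\T}\Pi$ has nonnegative entries, so $\tr(R^{-1}B^{\T}\Pi B)\le0$. Since $\Pi\succeq0$, this forces $\Pi B=0$, and $u^*(t,\cdot)$ does not depend on the state.
\end{remark}

\section{Continuous-Time $H_\infty$ Control}\label{sec:Hinf}

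Identity \eqref{eq:square} does not use the sign of $R$, so it extends to games. Add a disturbance $w$ and an output $z$:
\begin{equation}\label{eq:Hsys}
  \lambda=W\bar x+W_uu+W_ww,\qquad z=\bar C\bar x+Du+Fw.
\end{equation}
A pair $(u,w)$ is admissible if $\col(u,w)$ is admissible in the sense of Definition \ref{def:adm}. For $\gamma>0$, $R\succ0$ and $Q_T\succeq0$, let
\[
  J_T(u,w):=\E\left[\int_0^T\left(|u|_R^2+|z|^2-\gamma^2|w|^2\right)\dd t+\bar X(T)^{\T}Q_T\bar X(T)\right].
\]
Set $R_u:=R+D^{\T}D$ and $R_w:=\gamma^2I-F^{\T}F$. With $G$ as in \eqref{eq:G}, let now
\[
  \Omega_u:=2D^{\T}\bar C+W_u^{\T}G,\qquad\Omega_w:=2F^{\T}\bar C+W_w^{\T}G.
\]

\begin{theorem}\label{th:Hinf}
Assume that $D^{\T}F=0$, that $R_w\succ0$, and that $P:[0,T]\to\mathbb{S}^{d+1}$, $P(T)=Q_T$, solves
\begin{equation}\label{eq:Hriccati}
  \dot P+\bar C^{\T}\bar C+\frac12\Sym[W^{\T}G]=\frac14\Omega_u^{\T}R_u^{-1}\Omega_u-\frac14\Omega_w^{\T}R_w^{-1}\Omega_w.
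\end{equation}
Let $V:=\bar x^{\T}P\bar x$, $u^*:=-\frac12R_u^{-1}\Omega_u\bar x$ and $w^*:=\frac12R_w^{-1}\Omega_w\bar x$. Then every admissible pair satisfies
\[
  J_T(u,w)=V(0,x_0)+\E\int_0^T\left(|u-u^*(t,X)|_{R_u}^2-|w-w^*(t,X)|_{R_w}^2\right)\dd t.
\]
In particular, whenever the pairs involved are admissible,
\[
  J_T(u^*,w)\le J_T(u^*,w^*)=V(0,x_0)\le J_T(u,w^*).
\]
Moreover, every admissible pair $(u^*,w)$ satisfies
\begin{equation}\label{eq:gain}
  \E\int_0^T|z|^2\dd t\le\gamma^2\,\E\int_0^T|w|^2\dd t+V(0,x_0).
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:Hsys}, $D^{\T}F=0$ and \eqref{eq:Hriccati},
\begin{align*}
  &\bar x^{\T}\dot P\bar x+\lambda^{\T}G\bar x+|u|_R^2+|z|^2-\gamma^2|w|^2\\
  &\qquad=|u^*|_{R_u}^2+u^{\T}\Omega_u\bar x+|u|_{R_u}^2-|w^*|_{R_w}^2+w^{\T}\Omega_w\bar x-|w|_{R_w}^2\\
  &\qquad=|u-u^*|_{R_u}^2-|w-w^*|_{R_w}^2.
\end{align*}
Lemma \ref{lem:moment} gives the cost identity, and hence the saddle-point inequalities. Dropping the control cost and the terminal cost from $J_T(u^*,w)\le V(0,x_0)$ gives \eqref{eq:gain}.
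\end{proof}

Equation \eqref{eq:Hriccati} is the Riccati equation of \cite[Theorem 17]{BK}, but our expressions for $w^*$ and for the gain bound differ from those stated there. The factor $\frac12$ in $w^*$ appears in the proof in \cite{BK} and is missing from the statement. Also, the term $V(0,x_0)$ in \eqref{eq:gain} cannot be removed when $x_0=0$ and $Q_T=0$. To see this, take a single birth reaction with propensity $w$ and output $z=X$. For $\gamma>2T/\pi$, equation \eqref{eq:Hriccati} is solvable: its leading block is $\gamma\tan((T-t)/\gamma)$, and the other blocks follow from a linear equation and an integration. Yet $w\equiv\varepsilon>0$ gives $\E\int_0^Tz^2\dd t\ge\varepsilon T^2/2$, which exceeds $\gamma^2\varepsilon^2T$ for small $\varepsilon$.

\section{Concluding statements}

The control law of Briat and Khammash is optimal whenever it is admissible, and this follows from one completion of squares and the second-order moment equation. Their linear quadratic Riccati equation consists of a classical one, a linear equation and an integration. The sampled-data problems of \cite{BK} have not been considered here. Neither has the constrained problem that arises when $u^*$ is not admissible. By \eqref{eq:gap}, that problem amounts to finding the admissible input that stays closest to $u^*$ in weighted mean square along its own trajectory.

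\end{document}
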